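# What decrease steps can do for the ellipsoid-squeezing method

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik's ellipsoid-squeezing method uses rank-one updates to solve seven equivalent problems on $m$ vectors in $\mathbf R^n$, among them $c$-optimal design and basis pursuit. One variant may also decrease weights, in the hope of converging faster. We ask what such steps achieve when the optimal ellipsoid can be flat, so that the usual theory of away steps does not apply.

As originally proposed, they can destroy convergence: that variant terminates on all instances if and only if the requested relative error $\delta$ is at least $1$. Suitably rationed, they give global linear convergence on every instance. Let $H$ be the $\ell_1$ sharpness constant of the basis pursuit problem. Given $H$, our method solves the design and basis pursuit problems in $2m+88nH\ln(2m/\delta)$ updates, each costing $O(mn)$ operations. All seven problems are solved at this linear rate, up to a constant factor, if the basis pursuit solution is unique, and with a larger condition number in general. Finally, the rate $\exp(-\Theta(k/(nH)))$ after $k$ updates is optimal in the worst case among rank-one descent methods whose decrease steps do not overshoot.

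**Keywords:** ellipsoid-squeezing method, away steps, singular $c$-optimal design, basis pursuit, linear convergence, lower complexity bound.

**Mathematics Subject Classification:** 90C25, 90C05, 62K05, 65K05.

## 1 Introduction

Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbf R^n$, and let $d\ne0$. The methods of Richtárik [17] look for weights $w$ in the unit simplex that minimize $\langle d,G(w)^{-1}d\rangle$, where $G(w)=\sum_iw_ia_ia_i^T$. Each iteration changes one weight and renormalizes. The first method only increases weights. The second, called IncDec, may also decrease them or drop them to zero, and it is the one used in the experiments of [17]. Both are shown to need $O(1/\delta)$ iterations, provided the numbers $\langle a_j,G(w)^{-1}a_j\rangle$ met along the way stay bounded.

That analysis gives no credit to decrease steps. This raises the question we study: *what do decrease steps buy, and how fast can a rank-one method be made with their help?*

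For related problems, the answer is linear convergence. This is known for classes of objectives with Lipschitz gradient [4, 10, 15], for $D$-optimal design [2, 21] and, locally, for $A$-optimal design [1]. These design criteria are infinite at singular matrices, so the iterates stay away from them. Here the optimal matrix is singular whenever it uses fewer than $n$ vectors, as is usual in sparse recovery, and the objective is then in general not differentiable at the optimum. Convergent design sequences for singular problems go back to Atwood [3], but we know of no linear rate for rank-one methods in this setting.

### 1.1 Three answers: overview

1. *Decrease steps can prevent convergence* (Theorem 3). For every $\delta<1$ there is an instance on which IncDec runs forever, with relative error above $\delta$. For $\delta=0.05$, four vectors in the plane suffice.

   *Comparison:* The boundedness assumption therefore cannot be removed from [17, Theorem 36]. The classical away-step Frank-Wolfe method [10] fails on the same family of instances.

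2. *Rationed decrease steps give linear convergence* (Theorem 9). We clip the decrease steps and forbid them while some constraint is noticeably violated. The resulting method gains a digit every $O(nH)$ iterations, where $H$ is the sharpness constant defined in Section 2. Neither nonsingularity nor uniqueness of the optimum is assumed. This covers three of the seven problems. The other four follow with the same $H$ if the basis pursuit solution is unique (Theorem 12), and with a larger constant otherwise (Theorem 13).

   *Comparison:* Iteratively reweighted least squares converges linearly under the null space property, locally [7] and globally [14]. It changes all weights at each iteration, and the global bound on the number of solves per digit grows with $m$. Under the same property, our bound is $O(n)$ rank-one updates per digit. We claim no record for linear programming in general, since interior-point methods [5] do not pay a factor of $H$.

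3. *The factor $nH$ is necessary* (Theorem 14). Consider any rank-one descent method whose decrease steps do not overshoot. Even if it chooses its steps with full knowledge of the instance, it needs $\Omega(nH)$ iterations per digit in the worst case. This class includes every rule based on exact line search.

Several ingredients are borrowed. The step length is modelled on the heuristic in [17, Section 7.1]. Counting rank-one updates by a determinant is the device of Khachiyan [12] and of Nesterov's quasi-Newton method in relative scale [16, Section 7.4]. Giving priority to violated constraints, and paying for these steps with a second potential, resembles width reduction [6, 8]. Damped reweighting appears in [19]. Error bounds were used to obtain linear rates in [4] and, for sparse recovery, in [18].

### 1.2 Contents

Section 2 recalls the problems and defines $H$. Section 3 treats IncDec. Section 4 collects formulae for rank-one updates, which we use in Section 5 to analyze the new method. Section 6 deals with the remaining four problems, and Section 7 proves the lower bound. Section 8 gives an application.

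### 1.3 Notation and basic concepts

Subscripts denote coordinates and superscripts count iterations. We write $A=[a_1,\dots,a_m]$, $e_j$ for the unit vectors, and $\Delta_m$ for the unit simplex. Put
$$Q=\operatorname{conv}\{\pm a_i\},\qquad \varphi(x)=\max_i|\langle a_i,x\rangle|.$$
For $w\in\Delta_m$, let $\psi(w)=\langle d,y\rangle^{1/2}$ if $G(w)y=d$, and $\psi(w)=\infty$ if there is no such $y$. A *$\delta$-solution* is a solution with relative error at most $\delta$.

## 2 Seven problems and one condition number

The two problems we work with directly are
$$\boxed{\psi^*=\min\{\psi(w):w\in\Delta_m\}}\tag{P3}$$
$$\boxed{\psi^*=\min\{\|v\|_1:Av=d\}.}\tag{D2}$$
The other five are
$$\begin{aligned}
&(P1)&1/\psi^*&=\min\{\varphi(x):\langle d,x\rangle=1\},\\
&(D1)&1/\psi^*&=\max\{\tau:\tau d\in Q\},\\
&(D'1)&1/\psi^*&=\min\{\tau>0:\tau d\notin\operatorname{int}Q\},\\
&(P2)&\psi^*&=\max\{\langle d,z\rangle:\varphi(z)\le1\},\\
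&(D3)&(\psi^*)^2&=\max\{\langle d,Md\rangle:M\succeq0,\ \langle a_i,Ma_i\rangle\le1\ \text{for all } i\}.
\end{aligned}$$

**Fact 1** ([17, Lemma 7 and Theorem 21]). *Let $w\in\Delta_m$ and $G(w)y=d$. Then $1/\psi(w)$ is feasible for $(D1)$, and the vector $v$ with $v_i=w_i\langle a_i,y\rangle$ is feasible for $(D2)$, with $\|v\|_1\le\psi(w)$. If*
$$\varphi(y)\le(1+\delta)\psi(w),\tag{1}$$
*then $(w,y)$ yields explicit $\delta$-solutions of all seven problems. In particular, $z=y/\varphi(y)$ satisfies $\langle d,z\rangle\ge\psi^*/(1+\delta)$.*

Thus a $\delta$-solution of $(P3)$ always gives $\delta$-solutions of $(D1)$ and $(D2)$.

**Definition 2.** Let $V^*$ be the set of minimizers of $(D2)$. The *sharpness constant* is the least $H\ge1$ such that
$$\min_{v^*\in V^*}\|v-v^*\|_1\le H(\|v\|_1-\psi^*)\qquad\text{whenever } Av=d.\tag{2}$$

The set $V^*$ is described by $Av=d$ and the inequalities $\langle\sigma,v\rangle\le\psi^*$, $\sigma\in\{\pm1\}^m$. Hence Hoffman's theorem [11] shows that $H$ is finite, and that so is its supremum $\bar H$ over all $d$. Both constants are invariant under invertible linear transformations of $\mathbf R^n$.

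## 3 Decrease steps can prevent convergence

We first recall IncDec [17, Algorithm 3]. It starts from uniform weights. At the current $w$, let
$$y=G(w)^{-1}d,\qquad\alpha=\psi^2(w),\qquad\beta_i=\langle a_i,y\rangle.$$
Let $j^+$ maximize $|\beta_i|$, let $j^-$ minimize $|\beta_i|$ over the support of $w$, and put
$$\delta^+=|\beta_{j^+}|/\sqrt\alpha-1,\qquad\delta^-=1-|\beta_{j^-}|/\sqrt\alpha.$$
The method stops if $\delta^+\le\delta$. Otherwise it takes $j=j^-$ if $\delta^+<\delta^-$, and $j=j^+$ if not. It then minimizes $\psi$ over the points
$$w(\kappa)=\frac{w+\kappa e_j}{1+\kappa},\qquad -w_j\le\kappa\le\infty.$$
A step $\kappa=-w_j$ that would make $G$ singular is replaced by a step with $j^+$. A step $\kappa=\infty$ reaches an optimal point, and we count it as termination.

Wherever $G(w(\kappa))$ is nonsingular, differentiation gives
$$\frac{d}{d\kappa}\psi^2(w(\kappa))=\frac{\alpha-\beta_j^2}{1+\kappa},\tag{3}$$
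with $\alpha$ and $\beta_j$ evaluated at $w(\kappa)$.

**Theorem 3 (Failure).**

*(i) If $n\ge2$ and $0<\delta<1-1/n$, there is an instance in $\mathbf R^n$ on which IncDec never terminates and all its iterates satisfy $\psi(w)>(1+\delta)\psi^*$.*

*(ii) If $\delta\ge1$, IncDec terminates on every instance.*

*Proof.* (i) Let $d=(1,\dots,1)$. The vectors $a_i$ are $e_1,\dots,e_n$, followed by $N$ copies of $\rho d$ and one copy of $Rd$. Put
$$\lambda_0^2=\frac{N\rho^2+R^2+1/n}{N+1+n},\qquad\Lambda^2=\frac{N\rho^2+R^2}{N+1}.$$
We need the parameters to satisfy
$$1/n<\rho<1\le R,\qquad\Lambda<1,\qquad R+1/n<2\lambda_0,\qquad R/\Lambda>1+\delta.\tag{4}$$
Both $\lambda_0$ and $\Lambda$ tend to $\rho$ as $N\to\infty$. So we may take $R=1+\delta$, any $\rho$ with $(R+1/n)/2<\rho<1$, and $N$ large.

Call $w$ *regular* if all its entries are positive and its last $N+1$ entries are equal. For regular $w$, let $x=y/\alpha$ and $\lambda=1/\psi(w)$. Then
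$$\beta_i/\sqrt\alpha=\langle a_i,x\rangle/\lambda.$$
The point $x$ minimizes $\sum_iw_i\langle a_i,x\rangle^2$ subject to $\langle d,x\rangle=1$, and the minimum is $\lambda^2$. On that hyperplane the last $N+1$ terms are constant, so
$$x_i=\frac{1/w_i}{\sum_{l\le n}1/w_l}\in(0,1).$$
Evaluating the quadratic at $d/n$ shows that $\lambda^2$ is at most a convex combination of $\Lambda^2$ and $1/n^2$. Hence $\lambda\le\Lambda$. At the uniform weights, $\lambda=\lambda_0$.

Suppose that an iterate is regular. Since $\psi$ never increases, $\lambda_0\le\lambda\le\Lambda$. We have $\delta^+=R/\lambda-1>\delta$, so the method does not stop. Also $\psi^*\le1/R$, so $\psi(w)/\psi^*>1+\delta$.

Since $\min_ix_i\le1/n<\rho$, we have $j^-\le n$, and (4) gives
$$\delta^-\ge1-\frac1{n\lambda}>\frac R\lambda-1=\delta^+.$$
Thus $j=j^-$ is selected. As $\kappa\downarrow-w_j$, the points $w(\kappa)$ are regular and $x_j\to1>\Lambda$. By (3), $\psi$ is strictly decreasing in $\kappa$ near this endpoint. So $w_j$ is not dropped, and the next iterate is regular. Induction completes the proof.

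(ii) Suppose the method runs forever. Then $\delta^+>1\ge\delta^-$, so every step uses $j=j^+$. Put $b=1+\delta^+>2$ and $\gamma=\langle a_j,G(w)^{-1}a_j\rangle$. By [17, Theorem 30 and Lemma 31],
$$1+\kappa\gamma=b\sqrt{\frac{\gamma-1}{\gamma-b^2}}>2,$$
and the step reduces $\alpha$ by at least the fraction $(\delta^+)^2/\gamma\ge b^2/(4\gamma)$.

As $\alpha\ge(\psi^*)^2$, the numbers $b^2/\gamma$ have a finite sum. Eventually $\gamma\ge2b^2$, and then $\kappa\le\sqrt2\,b/\gamma\le b^2/\gamma$. Hence $\prod(1+\kappa)$ converges. Each step multiplies $\det G(w)$ by $(1+\kappa\gamma)/(1+\kappa)^n$, so this determinant tends to infinity. That is impossible on $\Delta_m$. $\square$

**Example 4.** Take $d=(1,1)$ and the vectors $(1,0)$, $(0,1)$, $(0.9,0.9)$, $(1,1)$. Then $\lambda_0^2=0.5775$ and $\Lambda^2=0.905$, so (4) holds with $\delta=0.05$. A single increase step would solve the problem, but IncDec decreases the first two weights forever.

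**Remark 5.** The classical rule [10] takes an away step when $\alpha-\beta_{j^-}^2>\beta_{j^+}^2-\alpha$. The proof of (i) applies to it once the third condition in (4) is replaced by $R^2+1/n^2<2\lambda_0^2$. With exact line search, that method can therefore miss $\psi^*$ by any factor below $\sqrt2$.

## 4 Rank-one update

From now on we work with unnormalized weights. For $u\ge0$ with $G(u)\succ0$, let
$$y=G(u)^{-1}d,\quad\beta_i=\langle a_i,y\rangle,\quad\gamma_i=\langle a_i,G(u)^{-1}a_i\rangle,\quad\varepsilon_i=|\beta_i|-1,\quad v_i=u_i\beta_i.$$
Then $Av=d$ and $\sum_iu_i\gamma_i=n$. The number $\varepsilon_i$ measures how far $y$ violates the $i$-th constraint of $(P2)$. Define the objective and the gap by
$$f(u)=\|u\|_1+\langle d,y\rangle,\qquad g(u)=f(u)-2\psi^*.$$

**Lemma 6.** *Let $w=u/\|u\|_1$.*

*(i) We have $\psi^*\le\|v\|_1\le\psi(w)\le f(u)/2$. The last inequality is an equality if $u=\psi(w)w$.*

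*(ii) $g(u)=2(\|v\|_1-\psi^*)+\sum_iu_i\varepsilon_i^2$.*

*(iii) Let $0<\xi\le1/3$. If $\varepsilon_i\le\xi$ for all $i$ and $g(u)\le\xi^2\psi^*/3$, then $w$ satisfies (1) with $\delta=3\xi$.*

*Proof.* Put $U=\|u\|_1$. Then $G(w)(Uy)=d$, and
$$\psi^2(w)=U\langle d,y\rangle=U^2\sum_iw_i\beta_i^2.$$
Part (i) follows from Fact 1 and the inequality of arithmetic and geometric means. Part (ii) follows from $f(u)=\sum_iu_i(1+\beta_i^2)$.

In (iii) we have $\langle d,y\rangle\le f(u)\le3\psi^*$, so $U\ge\psi^*/3$. By (ii), $\sum_iw_i\varepsilon_i^2\le\xi^2$. The triangle inequality gives $\psi(w)\ge(1-\xi)U$, whereas $\varphi(Uy)\le(1+\xi)U$. Finally, $(1+\xi)/(1-\xi)\le1+3\xi$. $\square$

A *step of size $\tau$ at $j$* replaces $u$ by
$$u'=u+\frac{\tau}{\gamma_j}e_j,\qquad\text{where }\tau>-1\text{ and }\tau\ge-u_j\gamma_j.$$
After normalization, this is a move from $w$ to a point $w(\kappa)$.

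**Lemma 7.** *A step of size $\tau$ at $j$ keeps $G$ positive definite, multiplies $\det G$ by $1+\tau$, and divides $\beta_j$ by $1+\tau$. Moreover,*
$$f(u)-f(u')=\frac\tau{\gamma_j}\left(\frac{\beta_j^2}{1+\tau}-1\right).\tag{5}$$
*If $\tau$ lies between $0$ and $\varepsilon_j$, then $f(u)-f(u')\ge\tau\varepsilon_j/\gamma_j\ge0$.*

*Proof.* With $h=G^{-1}a_j$, the Sherman-Morrison formula reads
$$G(u')^{-1}=G^{-1}-\frac{\tau\,hh^T}{(1+\tau)\gamma_j}.$$
Together with the matrix determinant lemma, it gives all but the last claim. For that claim, write the bracket in (5) as
$$\varepsilon_j+\frac{(1+\varepsilon_j)(\varepsilon_j-\tau)}{1+\tau},$$
and note that $\tau(\varepsilon_j-\tau)\ge0$. $\square$

The same formula updates $G^{-1}$ and all the $\beta_i$ and $\gamma_i$ from the single product $A^Th$. A step therefore costs $O(mn)$ operations, after an initialization costing $O(mn^2)$.

## 5 An algorithm with rationed "decrease" steps

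In Section 3, endless decrease steps flattened the ellipsoid while a violated constraint was ignored. The following method prevents this.

**Algorithm 1 (Rationed)**

1. **Input:** $A$, $d$, $\theta\in(0,\tfrac12]$, and $w^0\in\Delta_m$ with $G(w^0)\succ0$.
2. **Initialize:** $u=u^0=\psi(w^0)w^0$.
3. **Iterate:**
   - If some $\varepsilon_j\ge\theta$, take a step of size $\varepsilon_j$ at such a $j$ (a *priority* step).
   - Otherwise, let $\tau_i$ be the point of $[-\theta/4,\theta/4]$ nearest to $\varepsilon_i$, and let $j$ maximize $\tau_i\varepsilon_i/\gamma_i$ over the support of $u$.
     - If $\tau_j>-u_j\gamma_j$, take a step of size $\tau_j$ at $j$ (a *clipped* step).
     - If not, take a step of size $-u_j\gamma_j$ at $j$ (a *drop* step).
4. **Output:** $w=u/\|u\|_1$ and $v$.

By Lemma 7, $G$ stays positive definite and $f$ never increases.

### 5.1 Sufficient decrease

The next estimate is the heart of the analysis. It involves no bound on the $\gamma_i$, which may tend to infinity.

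**Lemma 8.** *Let $0<\delta\le1$ and $2\theta\min\{H,4/\delta\}\le1$. Then every clipped step satisfies*
$$f(u)-f(u')\ge\frac\theta{20n}\big(g(u)-\delta\psi^*\big).$$

*Proof.* Put $X=\|v\|_1-\psi^*$ and $T=\sum_iu_i\tau_i\varepsilon_i$. Every term of $T$ is nonnegative. The numbers $u_i\gamma_i/n$ form a probability vector, so Lemma 7 and the choice of $j$ give
$$f(u)-f(u')\ge\frac{\tau_j\varepsilon_j}{\gamma_j}\ge\sum_i\frac{u_i\gamma_i}{n}\,\frac{\tau_i\varepsilon_i}{\gamma_i}=\frac Tn.\tag{6}$$

Let $v^*\in V^*$ be nearest to $v$ in the $\ell_1$-norm. Then $\|v-v^*\|_1$ is at most $HX$, and also at most $X+2\psi^*$. By the hypothesis on $\theta$,
$$\theta\|v-v^*\|_1\le X/2+\delta\psi^*/4.\tag{7}$$
Since $v_i$ has the sign of $\beta_i$ and $Av=Av^*=d$,
$$\sum_i|v_i||\beta_i|=\langle d,y\rangle=\sum_iv_i^*\beta_i\le\sum_i|v_i^*||\beta_i|.$$
Substituting $|\beta_i|=1+\varepsilon_i$, we obtain
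$$X\le\sum_i(|v_i^*|-|v_i|)\,\varepsilon_i.\tag{8}$$

No priority step was available, so $-1\le\varepsilon_i<\theta$ for all $i$. The terms of (8) with $|\varepsilon_i|\le\theta$ add up to at most $\theta\|v-v^*\|_1$. Each remaining term has $\varepsilon_i<-\theta$, and is at most
$$|v_i||\varepsilon_i|\le u_i|\varepsilon_i|=\frac4\theta u_i\tau_i\varepsilon_i.$$
Together with (7), this gives
$$X\le\delta\psi^*/2+8T/\theta.$$
Also, $|\varepsilon_i|\le1$ implies $\varepsilon_i^2\le4\tau_i\varepsilon_i/\theta$. Lemma 6(ii) now yields $g(u)\le\delta\psi^*+20T/\theta$, and (6) finishes the proof. $\square$

### 5.2 Analysis

Let $s$ be the size of the support of $w^0$, and let
$$\omega=\max_i\langle a_i,G(w^0)^{-1}a_i\rangle.$$
For uniform weights, $s=m$ and $\omega\le m$.

**Theorem 9 (Linear convergence).** *Let $0<\delta\le1$ and $2\theta\min\{H,4/\delta\}\le1$. After*
$$k\ \ge\ K(\delta):=2s+\frac{44n}\theta\ln\frac{2\omega}\delta$$
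*iterations, Algorithm 1 has $g(u)\le2\delta\psi^*$, and hence gives $\delta$-solutions of $(P3)$, $(D1)$ and $(D2)$.*

*In particular, with uniform $w^0$ and $\theta=1/(2H)$, a single run reaches every accuracy $\delta\in(0,1]$ once $k\ge2m+88nH\ln(2m/\delta)$.*

*Proof.* Suppose that $g(u)>2\delta\psi^*$ after $k$ iterations. Let $N_p$, $N_c$ and $N_d$ count the priority, clipped and drop steps among them.

*Clipped steps.* Since $d\in\psi^*Q$, the triangle inequality gives $\psi(w^0)\le\sqrt\omega\,\psi^*$. Thus $g(u^0)\le2\sqrt\omega\,\psi^*$. By Lemma 8, each clipped step multiplies $g-\delta\psi^*$ by at most $1-\theta/(20n)$, and no step increases it. Hence
$$N_c<\frac{20n}\theta\ln\frac{2\omega}\delta.\tag{9}$$

*Drop steps.* Each of them removes an index from the support, and only priority steps can add one. Hence $N_d\le s+N_p$.

*Priority steps.* We have $a_ia_i^T\preceq\omega G(w^0)$ for all $i$. Therefore
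$$G(u)\preceq\omega\|u\|_1G(w^0)\preceq\frac{\omega f(u)}{\psi(w^0)}\,G(u^0).\tag{10}$$
As $f(u)\le f(u^0)=2\psi(w^0)$, the quantity $\ln\det G$ has grown by at most $n\ln(2\omega)$.

For $\theta\le1/2$ we have $\ln(1+\theta)\ge0.81\theta$ and $\ln(1-\theta/4)\ge-0.27\theta$. So Lemma 7 gives
$$0.81\theta N_p-0.27\theta(N_c+s+N_p)\le n\ln(2\omega),$$
and thus
$$2N_p\le N_c+s+\frac{4n}\theta\ln(2\omega).$$

Altogether,
$$k\le N_c+2N_p+s\le2N_c+2s+\frac{4n}\theta\ln(2\omega).$$
By (9), $k<K(\delta)$. The statement about $\delta$-solutions follows from Lemma 6(i) and Fact 1. $\square$

**Remark 10.** In $O(mn^2\ln(2n))$ operations one can compute $w^0$ with $s=O(n\ln(2n))$ and $\omega\le2n$ [13, 20]. With this start and $\theta=1/(2H)$, the bound becomes $O(nH\ln(2n/\delta))$ iterations, independently of $m$.

**Remark 11.** If $H$ is unknown, run the method from $w^0$ with $\theta=\frac12,\frac14,\frac18,\dots$, each time for $\lceil K(\delta)\rceil$ iterations, and keep the best point. A $\delta$-solution is found within $O(s\ln(2H)+nH\ln(2\omega/\delta))$ iterations in total. Recognizing it requires a dual solution, to which we now turn.

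## 6 The remaining four problems

Near a singular optimum, a small gap does not force (1), because tiny weights determine some components of $y$. We give two remedies.

### 6.1 A unique minimizer

Suppose that $V^*=\{v^*\}$, and let $S$ be the support of $v^*$. We allow $|S|<n$. Put
$$\nu=\min_{i\in S}|v_i^*|/\psi^*.$$

**Theorem 12.** *Assume that $(D2)$ has a unique minimizer. Let $0<\delta\le1$, $\theta\le1/(2H)$ and $k\ge K(\nu\delta^2/(180H))$. Run Algorithm 1 for $k$ iterations. Then, as long as some $\varepsilon_j>\delta/3$, take a step of size $\theta$ at such a $j$. This second stage ends after at most $k$ steps, with weights satisfying (1).*

With $\theta=1/(2H)$, all seven problems are thus solved in
$$O\!\left(s+nH\ln\frac{2\omega H}{\nu\delta}\right)$$
steps.

*Proof.* Put $\xi=\delta/3$, and let $g_0$ be the gap after the first stage. By Theorem 9,
$$2g_0\le\frac{\nu\xi^2\psi^*}{5H}.\tag{11}$$
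We need two observations. First, Lemma 6(ii) and (2) show that, for every $u$,
$$g(u)\ge\sum_{i\notin S}u_i\left(\frac{2|\beta_i|}H+(|\beta_i|-1)^2\right)\ge\frac1H\sum_{i\notin S}u_i,\tag{12}$$
because $2b/H+(b-1)^2\ge2/H-1/H^2\ge1/H$ for all real $b$.

Second, if $g(u)\le2g_0$, then no $i\in S$ has $\varepsilon_i>\xi$. Indeed,
$$\|v-v^*\|_1\le Hg(u)/2\le\nu\psi^*/2,$$
so $|v_i|\ge\nu\psi^*/2$. If $\varepsilon_i>\xi$, we would get
$$g(u)\ge u_i\varepsilon_i^2=\frac{|v_i|\,\varepsilon_i^2}{1+\varepsilon_i}>\frac38\nu\xi^2\psi^*,$$
contrary to (11).

We now show by induction that $g\le2g_0$ throughout the second stage. Suppose this has held so far. Then all steps of the stage, including the next one, are taken outside $S$.

A step adds the weight $t=\theta/\gamma_j$. By (5) and $|\beta_j|>1$, it raises $f$ by at most $\theta t$. By (12), the total weight added is at most $H$ times the new gap $g$. Hence
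$$g\le g_0+\theta Hg\le g_0+g/2,$$
which completes the induction.

In particular, $f\le3\psi^*$ throughout. If the second stage has taken $L$ steps, then (10) gives
$$0.81\theta L-0.27\theta k\le n\ln(3\omega),$$
so $L\le k$. When the stage ends, Lemma 6(iii) yields (1). $\square$

### 6.2 The general case

Without uniqueness, we move $d$ slightly, at the price of replacing $H$ by $\bar H$. Fix a point $p\in\psi^*Q$ that lies on no linear hyperplane spanned by some of the $a_i$. Almost every point of $(\psi(w^0)/\sqrt\omega)\,Q$ qualifies.

**Theorem 13.** *Fix $A$, $d$, $p$ and $w^0$, and let $\theta=1/(2\bar H)$. For all sufficiently small $\delta$, running Algorithm 1 on $d_\delta=d+\delta p/4$ for*
$$\lceil K(\delta^5)\rceil=O\big(s+n\bar H\ln(2\omega/\delta)\big)$$
*iterations gives a point $z=y/\varphi(y)$ with $\langle d,z\rangle\ge\psi^*/(1+\delta)$.*

Consequently $z$, $x=z/\langle d,z\rangle$ and $\varphi(x)$ are $\delta$-solutions of $(P2)$, $(P1)$ and $(D'1)$. The matrix $zz^T$ solves $(D3)$ within the factor $(1+\delta)^2$.

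*Proof.* The constants $c,C>0$ below depend only on the fixed data and may change from line to line. Fix a normal $z_0$ for each of the finitely many hyperplanes spanned by the $a_i$. Since $\langle p,z_0\rangle\ne0$, we have $|\langle d_\delta,z_0\rangle|\ge c\delta$ for all small $\delta$.

At the final $u$, select a basis greedily from the $a_i$, in order of decreasing weight. Let $t$ be the weight of its last member, and let $z_0$ be the normal to the span of the other members. Every $a_i$ outside that span has weight at most $t$. By the Cauchy-Schwarz inequality,
$$c\delta^2\le\langle d_\delta,z_0\rangle^2\le\langle d_\delta,y\rangle\,\langle G(u)z_0,z_0\rangle\le Ct.$$
All members of the basis have weight at least $t$. Hence $G(u)\succeq c\delta^2I$, and $\gamma_i\le C/\delta^2$ for all $i$.

By Theorem 9, the gap for $d_\delta$ satisfies $g\le C\delta^5$. If $\varepsilon_i>0$, Lemma 7 with $\tau=\varepsilon_i$ gives
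$$\varepsilon_i^2\le\gamma_ig\le C\delta^3.$$
So for small $\delta$, Lemma 6(iii) applies to the perturbed problem with $\xi=\delta/12$.

The optimal value of that problem is at least $(1-\delta/4)\psi^*$. By Fact 1, $\langle d_\delta,z\rangle\ge(1-\delta/2)\psi^*$. Since $\langle p,z\rangle\le\psi^*$, we conclude that
$$\langle d,z\rangle\ge(1-3\delta/4)\psi^*\ge\psi^*/(1+\delta)$$
when $\delta\le1/3$. $\square$

## 7 A matching lower bound

Consider a sequence of nonnegative weights with $G(u^k)\succ0$, where $u^0=\psi(w^0)w^0$ for uniform $w^0$, and
$$u^{k+1}=\sigma_k(u^k+t_ke_{j_k}),\qquad\sigma_k>0.$$
We call it *admissible* if

- (a) $f(u^k)\le f(u^0)$ for all $k$, and
- (b) whenever $t_k<0$, we have $|\beta_{j_k}|\le1$ at $u^{k+1}$.

Since $\partial f/\partial u_j=1-\beta_j^2$, condition (b) says that a decrease step does not pass the minimizer along its coordinate. The choice of the indices $j_k$ is unrestricted.

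By Lemma 7, Algorithm 1 with the uniform start is admissible for every $\theta$. So is any method that starts from uniform weights, keeps $G$ nonsingular and minimizes $\psi(w(\kappa))$ exactly, whatever its rule for choosing $j$. To see this, set $u^k=\psi(w^k)w^k$ and use (3).

**Theorem 14 (Lower bound).** *For every even $n\ge4$ and every $H\ge15$, there is an instance in $\mathbf R^n$, with sharpness constant at most $H$, on which every admissible sequence satisfies*
$$\frac{\psi(w^k)}{\psi^*}-1\ \ge\ \frac{\|v^k\|_1}{\psi^*}-1\ \ge\ \frac1{5n^3H^2}\exp\left(-\frac{20k}{nH}\right)\qquad\text{for all }k.$$

*Proof.* Put
$$q=\frac n2,\qquad\eta=\frac2{H+1}\le\frac18,\qquad\rho=1-\eta,\qquad\xi=\frac\eta{2q},\qquad N=\left\lceil\frac{16q^3}\eta\right\rceil.$$
The instance is the direct sum of $q$ planar blocks. In each block, the component of $d$ is $(1,0)$. The vectors of the block are $N$ copies of $(1,0)$ and the two *side vectors* $(\rho,1)$ and $(\rho,-1)$.

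*Sharpness.* In a feasible $v$, the two side vectors of a block have the same coefficient $r$. The other coefficients sum to $1-2\rho r$. Let $M$ be the sum of their negative parts. The $\ell_1$-norm of $v$ on this block is
$$1-2\rho r+2M+2|r|\ \ge\ 1+2M+2\eta|r|.\tag{13}$$
Thus $\psi^*=q$, and the minimizers are the points with $r=M=0$ in every block. The distance from the block of $v$ to its set of minimizers is at most
$$2|r|+M+|M-2\rho r|\le2M+2(1+\rho)|r|.$$
Since $(1+\rho)/\eta=H$, inequality (2) holds.

*Formulae.* In a given block, let $u_\pm$ be the side weights and let $u_\circ$ be the sum of the other weights. Put
$$h=\frac{u_+u_-}{u_++u_-},\qquad c=u_\circ+4\rho^2h.$$
Solving $G(u)y=d$ shows that the first coordinate of $y$ in this block is $1/c$, and that
$$\beta_\pm=\frac{2\rho\,u_\mp}{c\,(u_++u_-)},\qquad r=\frac{2\rho h}c.\tag{14}$$
The contribution of the block to $g(u)$ is therefore
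$$\left(c+\frac1c-2\right)+\left(u_++u_--4\rho^2h\right)\ \ge\ (\ln c)^2.\tag{15}$$

If all weights equal $1/(N+2\rho^2)$, then $c=1$ in every block and $g\le4q\eta/N\le\xi^2$. The point $u^0$ minimizes $f$ on the same ray. By (a) and (15), every block at every iteration has
$$e^{-\xi}\le c\le e^\xi.\tag{16}$$
In particular, all entries of $u^0$ are at least $1/(2N)$.

*Slow decay.* At each step, some block does not contain $j_k$, and its $c$ is multiplied by $\sigma_k$. By (16), $\sigma_k\ge e^{-2\xi}$.

For each block, let $\mu=\min\{u_+,u_-\}$. A step multiplies $\mu$ by at least $\sigma_k$, unless it decreases a side weight of that block, say $u_+$. In that case, (b), (14) and (16) show that the new weights satisfy
$$u_+'\ge(2\rho e^{-\xi}-1)\,u_-'\ge(1-3\eta)\,u_-',\qquad u_-'=\sigma_ku_-.$$
So $\mu$ is then multiplied by at least $(1-3\eta)\sigma_k$.

Hence each step multiplies the product of the $q$ numbers $\mu$ by at least
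$$e^{-2\xi q}(1-3\eta)\ge e^{-5\eta}.$$
After $k$ steps, their geometric mean, and therefore their arithmetic mean, is at least $e^{-5\eta k/q}/(2N)$.

Finally, $h\ge\mu/2$, so (14) and (16) give $r\ge\mu/2$. By (13),
$$\frac{\|v^k\|_1}{\psi^*}-1\ge\frac\eta{2N}\,e^{-5\eta k/q}.$$
The claim follows from $N\le17q^3/\eta$ and $1/H\le\eta\le2/H$. $\square$

Theorems 9 and 14 together show that the best worst-case asymptotic rate of admissible methods is $\exp(-\Theta(k/(nH)))$. Two questions remain open: whether overshooting improves the dependence on $H$, and whether $\bar H$ can be replaced by $H$ when the minimizer is not unique.

## 8 Application to sparse recovery

The matrix $A$ has the *null space property* of order $r$ with constant $\rho<1$ if $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ whenever $Ah=0$ and $|S|\le r$.

**Corollary 15.** *Suppose that $A$ has this property and $d=Av^*$, where $v^*$ has at most $r$ nonzero entries. Put $B=(1+\rho)/(1-\rho)$ and let $0<\delta\le1$. With $\theta=1/(2B)$ and the start of Remark 10, Algorithm 1 finds $v$ with $\|v-v^*\|_1\le\delta\|v^*\|_1$ in*
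$$O\big(nB\ln(2nB/\delta)\big)$$
*rank-one updates.*

*Proof.* By [9, Theorem 4.14], every feasible $v$ satisfies
$$\|v-v^*\|_1\le B(\|v\|_1-\|v^*\|_1).$$
Hence $v^*$ is the unique minimizer and $H\le B$. Apply Theorem 9 with accuracy $\delta/B$. $\square$

For fixed $\rho$, the total work is $O(mn^2\ln(2n/\delta))$. With classical dense linear algebra, this is the cost of logarithmically many weighted least-squares solves. The bound does not depend on the sizes of the nonzero entries of $v^*$.

## References

[1] S. D. Ahipaşaoğlu. A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. *Statistics and Computing*, 25, 2015. arXiv:1311.2335.

[2] S. D. Ahipaşaoğlu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank-Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23, 2008.

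[3] C. L. Atwood. Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *The Annals of Statistics*, 8, 1980.

[4] A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164, 2017.

[5] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

[7] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63, 2010.

[8] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *ICML*, 2019.

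[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35, 1986.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[12] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21, 1996.

[13] P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126, 2005.

[14] C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *NeurIPS*, 2021.

[15] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

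[16] Yu. Nesterov. *Lectures on Convex Optimization*, second edition. Springer, 2018.

[17] P. Richtárik. Simultaneously solving seven optimization problems in relative scale. Optimization Online preprint, December 2008.

[18] V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Information and Inference*, 9, 2020.

[19] D. Straszak and N. K. Vishnoi. Iteratively reweighted least squares and slime mold dynamics: connection and convergence. *Mathematical Programming*, 194, 2022.

[20] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155, 2007.

[21] R. Zhao. An away-step Frank-Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808, 2023.
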